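\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\mathbf E}\,}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Strong approximation in Hilbert space]{A short proof of the
G\"otze--Zaitsev upper bounds for strong approximation in Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Z$ be a centered random vector in $\mathbf R^d$ with a finite moment of
order $\gamma>2$. For each fixed $n$, we couple $n$ independent copies of $Z$
with independent centered Gaussian vectors of the same covariance so that the
maximal distance between the partial sums has $\gamma$-th moment at most
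$c(\gamma)\,d^\gamma n\,\E\|Z\|^\gamma$. The proof is elementary and
self-contained. The upper bounds of G\"otze and Zaitsev in Hilbert space
follow, with a smaller power of $d$ and without their condition relating $d$
and~$n$.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this note is to give a short, self-contained proof of the main
results of G\"otze and Zaitsev \cite[Theorems 4 and 5]{GZ}. They concern the
Gaussian approximation of partial sums of i.i.d.\ vectors in a Hilbert space
under a moment condition of order $\gamma>2$. Their difficulty lies in a
finite dimensional inequality with polynomial dependence on the dimension. We
prove such an inequality directly, without using any earlier theorem on strong
approximation or on the rate in the central limit theorem.

We keep the notation of \cite{GZ}. Thus $A\ll_t B$ means that $A\le c(t)B$
with $c(t)$ depending on $t$ alone, $\log^*b=\max\{1,\log b\}$, and $\cov\xi$
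is the covariance operator of~$\xi$. Given a centered random vector $Z$ and a
positive integer $n$, a {\it construction} is a probability space carrying
independent copies $X_1,\dots,X_n$ of $Z$ and independent centered Gaussian
vectors $Y_1,\dots,Y_n$ with covariance $\mathbb D=\cov Z$. The problem is to
choose the joint law of the two sequences so as to make
$$
\Delta_n(X,Y)=\max_{1\le s\le n}\Bigl\|\sum_{j=1}^s(X_j-Y_j)\Bigr\|
$$
small. On the real line, Sakhanenko \cite{Sa} showed that
$\E\Delta_n(X,Y)^\gamma\ll_\gamma n\,\E|Z|^\gamma$ can be achieved for every
$\gamma>2$.

Let $\mathbf H$ be the Hilbert space of square summable real sequences. For
$x\in\mathbf H$ write
$$
x^{(d)}=(x_1,\dots,x_d),\qquad x^{[d]}=(0,\dots,0,x_{d+1},x_{d+2},\dots).
$$
As in \cite{GZ}, an $\mathbf H$-valued vector $Z$ is always written in an
eigenbasis of $\mathbb D$, so that its coordinates are uncorrelated and have
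variances $\sigma_1^2\ge\sigma_2^2\ge\cdots$. Put
$$
\mathbb D_d=\cov Z^{(d)},\qquad B_d^2=\E\|Z^{[d]}\|^2=\sum_{m>d}\sigma_m^2 .
$$
The result to be proved is the following.

\begin{theorem}[{\cite[Theorem 4]{GZ}}]\label{thGZ}
Let $\gamma>2$ and $21/2<\psi\le11$. Suppose that $Z$ takes values in
$\mathbf H$, that $\E Z=0$ and that $\E\|Z\|^\gamma<\infty$. Let $d$ and $n$
be positive integers with $\sigma_d>0$ and
\begin{equation}\label{cond}
C(\gamma)\,d^{\gamma/2}(\log^*d)^{\gamma+1}
\bigl(\E\|\mathbb D_d^{-1/2}Z^{(d)}\|^\gamma\bigr)^{2/\gamma}\le n^{1-2/\gamma},
\end{equation}
where $C(\gamma)$ is a suitable constant. Then some construction satisfies
\begin{equation}\label{GZ4}
\E\Delta_n(X,Y)^\gamma\ll_{\gamma,\psi}
d^{\psi\gamma}n\,\sigma_1^\gamma\,\E\|\mathbb D_d^{-1/2}Z^{(d)}\|^\gamma
+n\,\E\|Z^{[d]}\|^\gamma+(nB_d^2)^{\gamma/2}.
\end{equation}
\end{theorem}

Theorem 5 of \cite{GZ} is a corollary in which, under a stronger form of
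\eqref{cond}, the right-hand side is replaced by
\begin{equation}\label{GZ5}
d^{\psi\gamma}(\sigma_1/\sigma_d)^\gamma\,n\,\E\|Z\|^\gamma+(nB_d^2)^{\gamma/2}.
\end{equation}
Our argument gives more, namely Theorems \ref{thR} and \ref{thH}. Neither of
them requires the covariance to be nondegenerate.

\begin{theorem}\label{thR}
Let $\gamma>2$. Suppose that $Z$ takes values in $\mathbf R^d$, that $\E Z=0$
and that $\E\|Z\|^\gamma<\infty$. For every $n$, some construction satisfies
$$
\E\Delta_n(X,Y)^\gamma\ll_\gamma d^\gamma n\,\E\|Z\|^\gamma .
$$
\end{theorem}

\begin{theorem}\label{thH}
Let $\gamma>2$. Suppose that $Z$ takes values in $\mathbf H$, that $\E Z=0$
and that $\E\|Z\|^\gamma<\infty$. For all positive integers $d$ and $n$, some
construction satisfies
\begin{equation}\label{main}
\E\Delta_n(X,Y)^\gamma\ll_\gamma d^\gamma n\,\E\|Z^{(d)}\|^\gamma
+n\,\E\|Z^{[d]}\|^\gamma+(nB_d^2)^{\gamma/2}.
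\end{equation}
\end{theorem}

Since $\|Z^{(d)}\|\le\sigma_1\|\mathbb D_d^{-1/2}Z^{(d)}\|$, inequality
\eqref{main} implies \eqref{GZ4} for every $\psi\ge1$, whether or not
\eqref{cond} holds. Hence Theorem \ref{thH} contains Theorem \ref{thGZ}.
It also gives
\begin{equation}\label{simple}
\E\Delta_n(X,Y)^\gamma\ll_\gamma d^\gamma n\,\E\|Z\|^\gamma+(nB_d^2)^{\gamma/2},
\end{equation}
and therefore the bound \eqref{GZ5}.

\begin{remark}
As in Theorem \ref{thGZ}, the construction depends on $d$ and $n$. We do not
claim that the factor $d^\gamma$ is optimal.
\end{remark}

The proof follows the dyadic scheme of Koml\'os, Major and Tusn\'ady
\cite{KMT}. For every dyadic block of indices, the difference between the sums
over its two halves has to be coupled with a Gaussian vector which is
independent of the coarser scales. The classical way is to study the
conditional law of this difference given the sum over the block, and this is
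the hard part of the theory. Instead, we pair the entries of the two halves and
exchange the members of each pair with probability $1/2$. The sum over the
block is unchanged, while the difference becomes a sum $\sum\eps_ja_j$ with
fresh random signs. Such a sum can be made Gaussian one term at a time, by an
explicit one-dimensional computation. On blocks of length $2^k$ we truncate at
a level proportional to $2^{k/\gamma}$ and measure errors in $L^{2\gamma}$.
The errors then form a geometric series, so no logarithm appears.

In \cite{GZ}, Theorem \ref{thGZ} is reduced by projection to a finite
dimensional result of \cite{GZ10}. That result is derived from \cite{GZ09},
which in turn rests on Zaitsev's three-part paper \cite{Za} on vectors with
exponential moments. We retain the projection step and replace the rest of this
chain by the proof of Theorem~\ref{thR}. An earlier multidimensional version of
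\cite{KMT} is due to Einmahl \cite{Ei}; see \cite{Za13} for the history.
The alternative proofs of Chatterjee \cite{Ch}, Bhattacharjee and Goldstein
\cite{BG} and Krishnapur \cite{Kr} deal with special one-dimensional step
distributions. Li and Wu \cite{LW} obtain the almost sure rate
$o(n^{1/\gamma})$ in fixed dimension for a class of stationary sequences with
possibly singular covariance, using a coupling of G\"otze and Zaitsev as an
input.

Two recent papers are closest to ours in method. Ye and Austern \cite{YA}
treat bounded real summands by means of Wasserstein bounds conditional on the
unordered sample. Fang, Su, Wang and Wang \cite[Theorem 2.3]{FSWW} combine the
dyadic scheme with a multidimensional Wasserstein bound, proved by the
F\"ollmer process and Stein's method. For $\gamma=4$ they get a dimension-free
estimate in terms of the symmetrized summand, with an additional factor
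$1+\log n$. We claim no priority for the use of symmetrization or of
conditional transport bounds in the dyadic scheme. What we add is an elementary
form of the coupling, and its combination with truncation, which covers every
$\gamma>2$ without logarithmic loss.

Several devices below are borrowed. Random exchanges within pairs are the
standard symmetrization of empirical process theory, which goes back to
\cite{VC}. Lemma \ref{l2} is an explicit case of the Gaussian interpolation of
Otto and Villani \cite{OV} and Bonis \cite{Bo}. The replacement of one summand
at a time in a transport distance, as in Lemma \ref{l3}, was used by Zhai
\cite{Zh}; a sharper transport bound than ours is
\cite[Proposition 3.1]{FSWW}. Inequality \eqref{sqrt} is a regularized form of
one used by Eldan, Mikulincer and Zhai \cite{EMZ}.

Section 2 contains the proofs. In Section 3 we apply \eqref{simple} to two
sequences of eigenvalues considered in \cite{GZ}.

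\section{Proofs}

Throughout, $p\ge2$ and $\|\xi\|_p=(\E\|\xi\|^p)^{1/p}$. For a matrix,
$\|\cdot\|$ is the Hilbert--Schmidt norm, and $\mathbb I$ is the identity. A
{\it sign} is a random variable equal to $\pm1$ with probabilities $1/2$. The
standard normal distribution function and density are $\Phi$ and $\varphi$. If
$\eta$ is a centered Gaussian vector in $\mathbf R^d$ or $\mathbf H$, then
Minkowski's inequality in $L^{p/2}$, applied to $\sum\eta_m^2$, gives
\begin{equation}\label{gauss}
\|\eta\|_p\ll_p\|\eta\|_2 .
\end{equation}

We use four lemmas. The first is the Hilbert space form of Rosenthal's
inequality \cite{Ro}. Its standard proof is included for completeness.

\begin{lemma}\label{l1}
Let $\xi_1,\dots,\xi_n$ be independent centered vectors in a separable Hilbert
space, and $S_s=\xi_1+\dots+\xi_s$. Then
$$
\E\max_{s\le n}\|S_s\|^p\ll_p\sum_j\E\|\xi_j\|^p
+\Bigl(\sum_j\E\|\xi_j\|^2\Bigr)^{p/2}.
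$$
\end{lemma}

\begin{proof}
We may assume that the right-hand side is finite. By Taylor's formula,
$$
\|x+y\|^p\le\|x\|^p+p\|x\|^{p-2}\langle x,y\rangle
+c(p)\bigl(\|x\|^{p-2}\|y\|^2+\|y\|^p\bigr).
$$
Put $x=S_{j-1}$, $y=\xi_j$, take expectations and sum over $j$. With
$\mu=\E\max_s\|S_s\|^p$, Doob's and H\"older's inequalities then give
$$
\mu\ll_p\E\|S_n\|^p\ll_p\mu^{1-2/p}\sum_j\E\|\xi_j\|^2+\sum_j\E\|\xi_j\|^p .
$$
Whichever term on the right is larger, the claim follows.
\end{proof}

For $0\le t\le1/2$, let $F_t$ be the distribution function of
$t\eps+\sqrt{1-t^2}\,g$, where $\eps$ is a sign and $g$ is an independent
standard normal variable.

\begin{lemma}\label{l2}
Let $0\le\theta\le1/2$ and let $\xi$ have distribution function $F_\theta$.
Then the standard normal variable $\eta=\Phi^{-1}(F_\theta(\xi))$ satisfies
$\|\xi-\eta\|_p\ll_p\theta^4$.
\end{lemma}

\begin{proof}
Write $s=\sqrt{1-t^2}$ and $\varphi_\pm=\varphi((x\mp t)/s)$. Differentiating
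$2F_t(x)=\Phi((x-t)/s)+\Phi((x+t)/s)$, we find
$$
2\,\partial_xF_t=\frac{\varphi_++\varphi_-}{s},\qquad
2\,\partial_tF_t=\frac{(tx-1)\varphi_++(tx+1)\varphi_-}{s^3}.
$$
Since $\varphi_+/\varphi_-=e^{2tx/s^2}$, it follows that
$$
v_t(x):=-\frac{\partial_tF_t(x)}{\partial_xF_t(x)}
=\frac{\tanh(tx/s^2)-tx}{s^2}.
$$
Now $|\tanh y-y|\le|y|^3$ and $tx/s^2-tx=t^3x/s^2$, so that
$|v_t(x)|\ll t^3(|x|+|x|^3)$.

Put $q_t=F_t^{-1}(F_\theta(\xi))$. Then $q_0=\eta$, $q_\theta=\xi$, and
$dq_t/dt=v_t(q_t)$ by implicit differentiation. The variable $q_t$ has
distribution function $F_t$, so each of its moments is bounded uniformly
in~$t$. Hence
$\|\xi-\eta\|_p\le\int_0^\theta\|v_t(q_t)\|_p\,dt\ll_p\theta^4$.
\end{proof}

In the next two lemmas, $\eps=(\eps_1,\dots,\eps_m)$ consists of independent
signs, $g$ is a standard Gaussian vector in $\mathbf R^d$ independent of
$\eps$, and $u>0$. For a tuple $a=(a_1,\dots,a_m)$ of vectors in $\mathbf R^d$,
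put
$$
\mathbb A=4u^2\,\mathbb I+\sum_{i=1}^m a_ia_i^\top .
$$

\begin{lemma}\label{l3}
There is a Borel function $W=W(a,\eps,g)$ such that, for every fixed $a$ with
$\max_i\|a_i\|\le u$, the vector $W$ has law $\mathcal N(0,\mathbb A)$ and
$$
\Bigl\|W-\sum_{i=1}^m\eps_ia_i\Bigr\|_p\ll_p d\,u .
$$
\end{lemma}

\begin{proof}
We define $W$ by induction on $m$, starting with $W=2ug$ for $m=0$. Let
$m\ge1$. The numbers $\langle\mathbb A^{-1}a_i,a_i\rangle$ are at most $1/4$,
and their sum is $\tr(\mathbb I-4u^2\mathbb A^{-1})\le d$. Take the first index
at which the smallest of them is attained, and relabel it as $m$. Then
$$
\theta^2:=\langle\mathbb A^{-1}a_m,a_m\rangle\le\min\{1/4,\ d/m\}.
$$
Let $W'$ be the Gaussian vector already defined for the other $m-1$ terms. It
is independent of $\eps_m$, so $V=W'+\eps_ma_m$ has covariance $\mathbb A$. If
$a_m=0$, take $W=V$. Otherwise $\theta>0$, and we put
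$$
\xi=\theta^{-1}\langle\mathbb A^{-1}a_m,V\rangle,\qquad
U=V-\theta^{-1}\xi\,a_m .
$$
From $\cov V=\mathbb A$ we get $\E\xi^2=1$ and $\E\xi U=0$. With
$\zeta=\theta^{-1}\langle\mathbb A^{-1}a_m,W'\rangle$ we have
$$
\xi=\theta\eps_m+\zeta,\qquad U=W'-\theta^{-1}\zeta\,a_m .
$$
The pair $(\zeta,U)$ is thus Gaussian and independent of $\eps_m$, with
$\E\zeta^2=1-\theta^2$ and $\E\zeta U=0$. Consequently $\xi$ has distribution
function $F_\theta$ and is independent of $U$.

Take $\eta$ from Lemma \ref{l2} and set $W=U+\theta^{-1}\eta\,a_m$. This vector
is centered Gaussian with the same covariance as $V$, and
$\|W-V\|_p\ll_p u\,\theta^3$. All the operations used are Borel in
$(a,\eps,g)$. Adding the errors of the successive steps, we obtain
$$
\Bigl\|W-\sum_{i=1}^m\eps_ia_i\Bigr\|_p
\ll_p u\sqrt d+u\sum_{i\ge1}\min\{1,d/i\}^{3/2}\le4du .\qedhere
$$
\end{proof}

Next we let $a$ be random and make the law of the Gaussian vector independent
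of~it.

\begin{lemma}\label{l4}
Let $a_1,\dots,a_m$ be independent random vectors with $\|a_i\|\le u$,
independent of $(\eps,g)$. Let $\mathbb B$ be a nonrandom symmetric matrix such
that $\mathbb B-\sum_i\E a_ia_i^\top$ is positive semidefinite and has trace at
most $u^2$. Then there is a Borel function $G=G(a,\eps,g)$ which has law
$\mathcal N(0,\mathbb B)$ for every fixed value of $a$ and satisfies
$$
\Bigl\|G-\sum_{i=1}^m\eps_ia_i\Bigr\|_p\ll_p d\,u .
$$
\end{lemma}

\begin{proof}
Take $W$ from Lemma \ref{l3} and put $G=\mathbb B^{1/2}\mathbb A^{-1/2}W$.
Given $a$, the vector $\mathbb A^{-1/2}W$ is standard Gaussian. So $G$ has the
required law, and \eqref{gauss} gives
$\|W-G\|_p\ll_p\|\mathbb A^{1/2}-\mathbb B^{1/2}\|_p$. It suffices to show that
the last quantity is $\ll_p u\sqrt d$.

Let $\mathbb Q=(\mathbb B^{1/2}+u\,\mathbb I)^{-1}$. Its operator norm is at
most $1/u$. If $x$ and $y$ are eigenvectors of $\mathbb A^{1/2}$ and
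$\mathbb B^{1/2}$ with eigenvalues $\alpha$ and $\beta$, then $\alpha\ge u$,
whence
$$
|\langle x,(\mathbb A^{1/2}-\mathbb B^{1/2})y\rangle|
\le\frac{|\alpha^2-\beta^2|}{u+\beta}\,|\langle x,y\rangle|
=|\langle x,(\mathbb A-\mathbb B)\mathbb Q\,y\rangle| .
$$
Summing the squares over two orthonormal eigenbases yields
\begin{equation}\label{sqrt}
\|\mathbb A^{1/2}-\mathbb B^{1/2}\|\le\|(\mathbb A-\mathbb B)\mathbb Q\| .
\end{equation}
By the assumption on $\mathbb B$, we have
$\|(\E\mathbb A-\mathbb B)\mathbb Q\|\le4u\sqrt d+u$. The independent matrices
$a_ia_i^\top\mathbb Q$ have norms $\|a_i\|\,\|\mathbb Qa_i\|\le u$, and
$$
\sum_i\E\|a_ia_i^\top\mathbb Q\|^2\le u^2\sum_i\E\|\mathbb Qa_i\|^2
\le u^2\tr(\mathbb Q\mathbb B\mathbb Q)\le u^2d .
$$
The sum of their $p$-th moments is therefore at most $u^pd$. Lemma \ref{l1},
applied to these matrices after centering, gives
$\|(\mathbb A-\E\mathbb A)\mathbb Q\|_p\ll_p u\sqrt d$. Together with
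\eqref{sqrt}, this completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thR}]
The case $Z=0$ being trivial, we may assume that $\E\|Z\|^\gamma=1$.
Increasing $n$ by a factor less than two, we may also assume that $n=2^L$. We
shall construct sequences of the greater length $N=n^2=2^K$, where $K=2L$, so
that their total sums need not be coupled at all. Put
$$
p=2\gamma,\qquad u_k=2^{k/\gamma},\qquad f_k(x)=x\,\mathbf 1\{\|x\|\le u_k\}.
$$
The moment assumption implies
\begin{equation}\label{tail}
2^k\,\E\|Z\|^r\mathbf 1\{\|Z\|>u_k\}\le u_k^r,\qquad 0\le r\le\gamma .
\end{equation}
The {\it blocks of level} $k$, $0\le k\le K$, are the consecutive intervals of
length $2^k$ which partition $\{1,\dots,N\}$. A block $I$ of level $k\ge1$ has
a left half $I'$, a right half $I''$, and a Haar function
$h_I=\mathbf 1_{I'}-\mathbf 1_{I''}$.

\smallskip
{\it Step 1. The vectors $X_j$.}
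Take copies $X_{K,1},\dots,X_{K,N}$ of $Z$ and, for each block $I$ of positive
level, signs $\eps_{I,j}$, $j\in I'$, and a standard Gaussian vector $g_I$. All
these objects are independent. For $k=K,\dots,1$, form the sequence
$(X_{k-1,j})_j$ from $(X_{k,j})_j$ as follows: for each block $I$ of level $k$
and each $j\in I'$ with $\eps_{I,j}=-1$, exchange the entries in positions $j$
and $j+2^{k-1}$. Finally, set $X_j=X_{0,j}$. Each of these sequences is
obtained from the initial one by a permutation independent of it, and so
consists of independent copies of~$Z$.

Fix a block $I$ of level $k\ge1$ and put
$$
a_j=f_k(X_{k,j})-f_k(X_{k,j+2^{k-1}}),\qquad j\in I'.
$$
Exchanges at lower levels move no entry out of $I'$ or out of $I''$. Therefore
\begin{equation}\label{haar}
\sum_jh_I(j)f_k(X_j)=\sum_{j\in I'}\eps_{I,j}\,a_j .
\end{equation}

\smallskip
{\it Step 2. The vectors $Y_j$.}
The $a_j$ are independent, are bounded in norm by $2u_k$, and are independent
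of $(\eps_I,g_I)$. Moreover, $\sum_j\E a_ja_j^\top=2^k\cov f_k(Z)$. With
$\bar Z=Z-f_k(Z)$, the matrix
$$
2^k\,\mathbb D-2^k\cov f_k(Z)
=2^k\bigl(\E\bar Z\bar Z^\top+(\E\bar Z)(\E\bar Z)^\top\bigr)
$$
is positive semidefinite, and its trace is at most $2u_k^2$ by \eqref{tail}.
Let $G_I=G(a,\eps_I,g_I)$ be given by Lemma \ref{l4} with $u=2u_k$ and
$\mathbb B=2^k\mathbb D$.

List the blocks in order of decreasing level. Condition on the initial sequence
and on $(\eps_J,g_J)$ for all $J$ preceding $I$. This fixes $a$ and all
preceding $G_J$, while $G_I$ still has law $\mathcal N(0,|I|\,\mathbb D)$.
Hence the vectors $G_I$ are independent. Take one more independent vector $G_*$
with law $\mathcal N(0,N\mathbb D)$, and define
$$
Y_j=\frac{G_*}{N}+\sum_I\frac{h_I(j)}{|I|}\,G_I,\qquad 1\le j\le N .
$$
The constant $N^{-1/2}$ and the functions $|I|^{-1/2}h_I$ form an orthonormal
basis of $\mathbf R^N$. The coefficients of $(Y_j)$ in this basis are
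independent with law $\mathcal N(0,\mathbb D)$, and so the same is true of the
$Y_j$ themselves. Also $\sum_jh_I(j)Y_j=G_I$. By \eqref{haar} and
Lemma~\ref{l4}, every block $I$ of level $k\ge1$ satisfies
\begin{equation}\label{err}
\Bigl\|\sum_jh_I(j)\bigl(f_k(X_j)-Y_j\bigr)\Bigr\|_p\ll_\gamma d\,u_k .
\end{equation}

\smallskip
{\it Step 3. Sums over blocks.}
For a block $I$ of level $k\ge1$, the cost of changing the truncation level is
$$
T_I=\sum_{j\in I}\|f_k(X_j)-f_{k-1}(X_j)\|\le u_k\,\nu_I,
$$
where $\nu_I$ is the number of $j\in I$ with $\|X_j\|>u_{k-1}$. This is a
binomial variable with mean at most $2$, by \eqref{tail}. Thus
$\E e^{\nu_I}\le e^{2(e-1)}$, and
\begin{equation}\label{trunc}
\|T_I\|_p\ll_\gamma u_k .
\end{equation}
For a block $I$ of level $k\ge0$, put $R_I=\sum_{j\in I}(f_k(X_j)-Y_j)$. Let
$r_k$ be the largest value of $\|R_I\|_p$ at level $k$. The indicators of $I'$
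and $I''$ are $(\mathbf 1_I\pm h_I)/2$, so \eqref{err} and \eqref{trunc} give
\begin{equation}\label{down}
r_{k-1}\le\tfrac12\,r_k+c(\gamma)\,d\,u_k,\qquad 1\le k\le K .
\end{equation}
At the top level, $N\|\E f_K(Z)\|\le u_K$ by \eqref{tail}, and
$N\,\E\|f_K(Z)\|^p\le Nu_K^{p-\gamma}=u_K^p$. Since $\E\|Z\|^2\le1$,
Lemma \ref{l1} and \eqref{gauss} show that
$r_K\ll_\gamma u_K+\sqrt N\le2n$. For $k\le L$ we have $2^{k-K}\le1/n$, and
iteration of \eqref{down} yields
\begin{equation}\label{sums}
r_k\ll_\gamma2^{k-K}n+d\sum_{l>k}2^{k-l}u_l\ll_\gamma d\,u_k,
\qquad 0\le k\le L .
\end{equation}

\smallskip
{\it Step 4. Maxima over blocks.}
For a block $I$ of level $k$, put
$$
M_I=\max_{s\in I}\Bigl\|\sum_{j\in I,\ j\le s}\bigl(f_k(X_j)-Y_j\bigr)\Bigr\|,
$$
and let $w_k$ be the largest value of $\|M_I\|_p$ at level $k$. Then $w_0=r_0$,
and for $k\ge1$
$$
M_I\le\max\{M_{I'},M_{I''}\}+\|R_{I'}\|+T_I .
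$$
The maximum on the right has $L^p$ norm at most $2^{1/p}w_{k-1}$. By
\eqref{trunc} and \eqref{sums}, it follows that
$w_k\le2^{1/p}w_{k-1}+c(\gamma)\,d\,u_k$ for $1\le k\le L$. As $p>\gamma$,
$$
w_L\ll_\gamma d\sum_{k=0}^L2^{(L-k)/p}\,2^{k/\gamma}\ll_\gamma d\,u_L .
$$

It remains to remove the truncation. With
$\tau_j=\|X_j\|\,\mathbf 1\{\|X_j\|>u_L\}$ we have
$$
\Delta_n(X,Y)\le M_{\{1,\dots,n\}}+\sum_{j=1}^n\tau_j .
$$
By \eqref{tail}, $n\,\E\tau_1^r\le u_L^r$ for $r=1,2,\gamma$. So
Lemma \ref{l1}, applied with exponent $\gamma$ to $\tau_j-\E\tau_j$, gives
$\|\sum_{j\le n}\tau_j\|_\gamma\ll_\gamma u_L$. Hence
$\|\Delta_n(X,Y)\|_\gamma\ll_\gamma d\,u_L=d\,n^{1/\gamma}$, as required.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thH}]
In the preceding construction, start from copies of the $\mathbf H$-valued
vector $Z$. Exchange whole vectors, but compute everything else from their
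first $d$ coordinates. This gives independent copies $X_j$ of $Z$ and Gaussian
vectors $Y_j^{(d)}$ with
$$
\E\Delta_n(X^{(d)},Y^{(d)})^\gamma\ll_\gamma d^\gamma n\,\E\|Z^{(d)}\|^\gamma .
$$
Complete the $Y_j^{(d)}$ by centered Gaussian vectors $Y_j^{[d]}$ with
covariance $\cov Z^{[d]}$, independent of each other and of everything else.
The coordinates of $Z$ are uncorrelated, so $\cov Y_j=\mathbb D$.

The differences $X_j^{[d]}-Y_j^{[d]}$ are independent and centered. Their
second moments equal $2B_d^2$, and by \eqref{gauss} their $\gamma$-th moments
are $\ll_\gamma\E\|Z^{[d]}\|^\gamma$. Lemma \ref{l1} gives
$$
\E\Delta_n(X^{[d]},Y^{[d]})^\gamma\ll_\gamma
n\,\E\|Z^{[d]}\|^\gamma+(nB_d^2)^{\gamma/2}.
$$
Since $\Delta_n(X,Y)\le\Delta_n(X^{(d)},Y^{(d)})+\Delta_n(X^{[d]},Y^{[d]})$,
we obtain \eqref{main}, and with it Theorem \ref{thGZ}.
\end{proof}

\section{Examples}

Let $Z$ satisfy the assumptions of Theorem \ref{thH}. We compare \eqref{simple}
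with Examples 1--4 of \cite{GZ}. Two of those examples use the extra hypothesis
\begin{equation}\label{extra}
\sup_{d\ge1}d^{-\gamma/2}\,\E\|\mathbb D_d^{-1/2}Z^{(d)}\|^\gamma<\infty,
\end{equation}
which is not needed here.
\medskip

{\bf Example 1.} Suppose that $\sigma_m^2=\exp\{-\alpha m^\beta\}$ with
$\alpha,\beta>0$. The least $d\ge1$ for which $nB_d^2\le\E\|Z\|^2$ satisfies
$d\ll_{\alpha,\beta}(\log^*n)^{1/\beta}$. With this $d$, inequality
\eqref{simple} gives
$$
\E\Delta_n(X,Y)^\gamma\ll_{\alpha,\beta,\gamma}
n\,(\log^*n)^{\gamma/\beta}\,\E\|Z\|^\gamma .
$$
The order found in \cite{GZ} is
$n^{(2+\gamma)/4}(\log^*n)^{\psi\gamma/(2\beta)}$ in general, and
$n(\log^*n)^{(2\psi+1)\gamma/(2\beta)}$ under \eqref{extra}.
\medskip

{\bf Example 2.} Suppose that $\sigma_m^2=m^{-b}$ with $b>1$. Then
$B_d^2\ll_b d^{1-b}$ and $\E\|Z\|^\gamma\ge1$. Taking for $d$ the integer part
of $n^{(\gamma-2)/(\gamma(b+1))}$, we get
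$$
\E\Delta_n(X,Y)^\gamma\ll_{b,\gamma}
n^{(\gamma-r(\gamma-2))/2}\,\E\|Z\|^\gamma,\qquad r=\frac{b-1}{b+1}.
$$
For $\gamma<2(b-1+2\psi)$ and large $n$, a bound of this form is given in
\cite{GZ} with the smaller value $r=(b-1)/(2b-1+2\psi)$, and with
$r=(b-1)/(b+2\psi)$ under \eqref{extra}.

\end{document}
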